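# Necessary and sufficient conditions for scoring dynamic probabilistic forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters are usually ranked by the time average of a proper scoring rule. For non-stationary observations, Modeste, Dombry and Fougères justified this practice under a bound on the average conditional variance of the score differences. They showed that the ideal forecast minimizes the long term average score, and that another forecast does equally well exactly when its average divergence from the ideal forecast vanishes.

We replace the variance by an arbitrary function of the issued and ideal forecasts, and determine exactly for which functions each conclusion remains true. The criteria apply to any proper scoring rule and any lead time. For the Continuous Ranked Probability Score (CRPS) and unrestricted competitors, they reduce to a uniform moment condition of order 1/2 on the spread of the ideal forecasts. For binary outcomes, the ideal forecast is asymptotically optimal under every proper score that is bounded below, with no moment assumption. This is false for three or more outcomes.

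**Keywords:** dynamic probabilistic forecast; scoring rules; strong law of large numbers; Erickson's test; Energy Score.

## 1 Introduction

Probabilistic forecasts are typically issued one after another and judged against a single record of observations (Dawid, 1984). A proper scoring rule (Gneiting and Raftery, 2007) guarantees that the true conditional distribution, called the ideal forecast, has the best expected score (Holzmann and Eulert, 2014). Passing from expected scores to observed averages requires a law of large numbers. This step is delicate, because common scores are unbounded and the environment need not be stationary.

Several sufficient conditions are known. Algoet (1994) treats stationary ergodic processes under a moment condition on the loss. Squared error and logarithmic loss have their own theory; see Skouras and Dawid (1998) and Dawid and Vovk (2009). For binary events, Lai et al. (2011, Theorem 2) assume a bounded average conditional variance. Our starting point is Theorem 1 of Modeste, Dombry and Fougères (preprint), which uses a hypothesis of the same kind for general scores and lead times. Each of these works relies on a particular hypothesis or a particular loss. We classify all hypotheses stating that some function of the issued and ideal forecasts has a bounded time average.

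The closest probabilistic results are the following. Erickson (1973) gave the integral test that decides whether an i.i.d. random walk without a mean drifts to $+\infty$. Hryniv et al. (2012) obtained sufficient conditions for non-homogeneous walks. Zhang (2021) characterized the two-sided strong law under a sublinear expectation, where the tail condition is the integrability of a uniform tail bound. Such a bound is not necessary for the conclusions studied here: large gains of a competitor may be offset by its large losses, and the conditional means are unbounded.

Section 2 describes the model, and Section 3 states the main results. Theorem 1 characterizes the asymptotic optimality of the ideal forecast through a version of Erickson's test for adaptively chosen laws. Theorem 2 characterizes the equivalence between a vanishing average score difference and a vanishing average divergence. Theorem 3, a simpler weighted counterpart of Zhang's criterion, concerns a stronger property that implies both. Section 4 applies these results to variance conditions, to the Energy Score and to finite outcome spaces. The proofs are gathered in Section 5.

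## 2 Dynamic probabilistic forecasts

### 2.1 Mathematical model

Fix a Polish space $\mathcal Y$ and a lead time $T\ge1$. Let $\mathcal C$ be a set of pairs $c=(F,G)$ of Borel probability measures on $\mathcal Y$, where $F$ stands for an issued forecast and $G$ for an ideal one. We assume that $\mathcal C$ contains at least one diagonal pair $c_0=(G_0,G_0)$. We also fix a measurable *weight* $w:\mathcal C\to[1,\infty)$.

**Model 1.** An *admissible model* consists of a filtration $(\mathcal F_n)$, adapted observations $(Y_n)$ and adapted forecasts $(F_n)$ with the following properties. Writing $F^*_{n,T}=\mathrm{Law}(Y_{n+T}\mid\mathcal F_n)$ for the ideal forecast, the pair $c_n=(F_n,F^*_{n,T})$ belongs to $\mathcal C$ for all $n$, and

$$W_n:=\sum_{i=1}^n w(c_i)=O(n)\quad\text{a.s.}\tag{1}$$

The constant in (1) may be random.

**Remark 1.** The proof of Modeste et al. also uses that $(Y_n)$ is adapted, although their model does not require it. The assumption cannot be dropped. Take the trivial filtration, let all $Y_n$ equal one fair Bernoulli variable, and use the score $(q-y)^2$ for a forecast probability $q$. With probability $1/2$, the forecast $q=1$ then beats the ideal forecast $q=1/2$ by $1/4$ at every date. See van Handel (2014) for unobserved targets.

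### 2.2 Examples

**Example 1.** If $w=1$, condition (1) is void and the only restriction is $c_n\in\mathcal C$. A product set $\mathcal C$ can restrict the ideal forecasts while leaving the competitor free.

**Example 2.** Our counterexamples are built from *strategies*. At each stage, a strategy either *waits* or *plays* a pair $c=(F,G)$ from a fixed countable subset of $\mathcal C$. A play produces an outcome with conditional law $G$, and decisions are measurable functions of earlier outcomes.

A wait occupies one idle date. A play of $c$ occupies $\lceil w(c)\rceil$ idle dates, then one active date, then $T-1$ idle dates. Idle dates carry the pair $c_0$, and the active date carries $c$.

**Lemma 1.** *Every strategy is realized by an admissible model. A play of $c$ occupies at most $Lw(c)$ dates, where $L=T+2$.*

## 3 Scoring rules for dynamic probabilistic forecasts

### 3.1 Background on scoring rules

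Let $S:\mathcal L\times\mathcal Y\to\mathbb R$ be a measurable scoring rule on a class $\mathcal L$ of probability measures, with $\mathcal C\subset\mathcal L^2$. Write $\overline S(F,G)=\int S(F,y)\,G(\mathrm dy)$. We assume that $S$ is *proper*, that is, $\overline S(G,G)\le\overline S(F,G)$ for all $F,G\in\mathcal L$.

For $c=(F,G)\in\mathcal C$, the symbols $P_c$ and $E_c$ refer to an observation $Y\sim G$. We set

$$\Delta=S(F,Y)-S(G,Y),\qquad d=E_c\Delta=\mathbf{div}_S(F,G)\ge0,\qquad w=w(c),$$

and assume that $\Delta$ is $P_c$-integrable. In an admissible model, put $w_i=w(c_i)$, $d_i=\mathbf{div}_S(F_i,F^*_{i,T})$ and

$$\Delta_i=S(F_i,Y_{i+T})-S(F^*_{i,T},Y_{i+T}),\qquad R_n=\sum_{i=1}^n\Delta_i,\qquad D_n=\sum_{i=1}^nd_i .$$

Given $\mathcal F_i$, the variable $\Delta_i$ has the law of $\Delta$ under $P_{c_i}$. We study three properties.

- **(P1)** $\liminf_n R_n/n\ge0$ a.s.
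- **(P2)** The events $\{R_n/n\to0\}$ and $\{D_n/n\to0\}$ coincide a.s.
- **(P3)** $R_n=D_n+o(n+D_n)$ a.s.

Property (P1) is the first conclusion of Theorem 1 of Modeste et al., and (P2) is a pathwise form of the second. Property (P3) implies both.

### 3.2 Exact conditions for the asymptotic results

The following two conditions govern (P1).

**(C1) Truncation.** For all $\varepsilon,b>0$ there is $a>0$ such that, for all $c\in\mathcal C$,
$$E_c[\Delta^-\wedge b]\le E_c[\Delta^+\wedge a]+\varepsilon w .$$

**(C2) Lower tail.** For every $\varepsilon>0$ there is a finite measure $\nu$ on $[1,\infty)$ such that, for all $c\in\mathcal C$ and $x\ge1$,
$$P_c(\Delta^->x+\varepsilon w)\le\int_{[x,\infty)}E_c\Big[1\wedge\frac{w+\Delta^+}{y}\Big]\,\nu(\mathrm dy).$$

**Theorem 1.** *Property (P1) holds in every admissible model if and only if (C1) and (C2) hold. If either condition fails, there is an admissible model with $\liminf_nR_n/n<0$ a.s.*

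To interpret (C2), consider a single law and $w=1$. The inequality is satisfied by
$$\nu(\mathrm dy)=\frac{y}{E[y\wedge(1+\Delta^+)]}\,P(\Delta^-\in\mathrm dy).$$
Up to the added constant $1$, the mass of this measure is the integral in the test of Erickson (1973). Condition (C2) asks that one finite measure serve the whole class.

Two different conditions govern (P2). Throughout, $\sup\emptyset=0$.

**(C3) Domination.** For every $\varepsilon>0$ there is $K\ge1$ such that
$$\int_0^\infty\sup_{c\in\mathcal C}\frac{P_c(|\Delta|>x+\varepsilon w+Kd)}{w+d}\,\mathrm dx<\infty .$$

**(C4) Detection.** For every $\varepsilon>0$ there is an integer $m\ge1$ such that $\sum_{k\ge0}\pi_k(\varepsilon,m)^m<\infty$, where
$$\pi_k(\varepsilon,m)=\sup\{P_c(\Delta\le d/m):\ c\in\mathcal C,\ d\ge\varepsilon w,\ 2^k\le d<2^{k+1}\}.$$

Condition (C4) limits the chance that a forecast with a large divergence receives a good score.

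**Theorem 2.** *Property (P2) holds in every admissible model if and only if (C3) and (C4) hold. Moreover:*

1. *if (C3) fails, there is an admissible model in which, a.s., $D_n/n\to0$ and $R_n/n\not\to0$;*
2. *if (C3) holds and (C4) fails, there is one in which, a.s., $R_n/n\to0$ and $D_n/n\not\to0$.*

The same conditions therefore characterize the weaker statement "$R_n/n\to0$ a.s. if and only if $D_n/n\to0$ a.s."

**Theorem 3.** *Property (P3) holds in every admissible model if and only if, for every $\varepsilon>0$,*
$$\int_0^\infty\sup_{c\in\mathcal C}\frac{P_c\big(|\Delta-d|>x+\varepsilon(w+d)\big)}{w+d}\,\mathrm dx<\infty.\tag{2}$$

All these conditions involve a single forecasting step, and none depends on $T$. They are necessary for a guarantee over all admissible models. An individual model may satisfy the conclusions without them.

## 4 Applications of the criteria

### 4.1 Comparison with the variance condition

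Take $w=1+\mathrm{Var}_c(\Delta)$ on the pairs for which this is finite. By Chebyshev's inequality, the integrand in (2) is at most $(x+\varepsilon)^{-2}$. For $T=1$, this recovers Theorem 1 of Modeste et al.

For $T\ge2$, their hypothesis concerns $T$ martingale difference sequences conditioned at intermediate dates, so it is not literally of the form (1). Their result then follows by applying Lemma 3 below to each sequence in its own filtration, with $u_i$ equal to one plus the conditional variance.

**Example 3.** Properties (P1)–(P3) have different ranges of validity. The score $S(F,y)=y\,\mathbb 1\{F\text{ has negative mean}\}$ is proper on the integrable laws on $\mathbb R$. Let $w=1$, and let $\mathcal C$ consist of $(\delta_{-1},\delta_{-1})$ and the pairs $(\delta_{-1},G_k)$, $k\ge8$, where
$$G_k=\rho_k\delta_0+(1-\rho_k)\delta_{2^k/(1-\rho_k)},\qquad 0<\rho_k\le1/2 .$$
For the latter pairs, $\Delta=Y\ge0$ and $d=2^k$. Thus (P1) is trivial and (C3) holds with $K=2$. Condition (C4) says that $\sum\rho_k^m<\infty$ for some $m$.

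With $\varepsilon=1/8$, the integrand in (2) is at least $\rho_k/(1+2^k)$ on $(2^{k-2},2^{k-1}]$, so (2) requires $\sum\rho_k<\infty$. Hence $\rho_k=1/k$ guarantees (P2) but not (P3), while $\rho_k=1/\log k$ guarantees neither.

### 4.2 The Energy Score

Let $\mathcal Y=\mathbb R^p$ with the Euclidean norm, let $\alpha\in(0,2)$, and let $\mathcal P_\alpha$ be the set of laws with a finite moment of order $\alpha$. The Energy Score is
$$S(F,y)=\int\|x-y\|^\alpha F(\mathrm dx)-\frac12\iint\|x-x'\|^\alpha F(\mathrm dx)F(\mathrm dx').$$
The CRPS is the case $p=\alpha=1$.

**Theorem 4.** *Let $\emptyset\ne\mathcal G\subset\mathcal P_\alpha$, $\mathcal C=\mathcal P_\alpha\times\mathcal G$ and $w=1$. Each of (P1), (P2) and (P3) holds in every admissible model if and only if*
$$\int_0^\infty\sup_{G\in\mathcal G}\,(G\otimes G)\big\{(y,y'):\|y-y'\|^{\alpha/2}>t\big\}\,\mathrm dt<\infty.\tag{3}$$

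A non-constant weight allows the spread of the ideal forecasts to be unbounded.

**Corollary 1.** *Let $q\in(\alpha/2,\alpha]$ and $s>\alpha/q$. Suppose that $(Y_n)$ is adapted, that $F^*_{n,T}\in\mathcal P_\alpha$, and that*
$$\sum_{i=1}^n\Big(\iint\|y-y'\|^q\,F^*_{i,T}(\mathrm dy)F^*_{i,T}(\mathrm dy')\Big)^s=O(n)\quad\text{a.s.}$$
*Then (P3) holds for every adapted forecast with values in $\mathcal P_\alpha$.*

Remark 2 of Modeste et al. requires $\alpha\le1$ and bounded first moments for both forecasts. Here no bound is placed on the competitor, and the conditions are invariant under translations. For example, they cover a fully observed Gaussian autoregression with any trend and any autoregressive coefficient.

### 4.3 Finitely many outcomes

Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, let $\mathcal L$ be the set of laws with full support, and take $\mathcal C=\mathcal L^2$ and $w=1$. Scores may be unbounded near the boundary of the simplex, as the logarithmic score is.

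**Theorem 5.** *Let $S$ be proper and bounded below.*

1. *Property (P1) holds in every admissible model if and only if*
$$\int_0^\infty\sup_{G\in\mathcal L}G\{y:S(G,y)>x\}\,\mathrm dx<\infty.\tag{4}$$
*If (4) fails, then in some admissible model the constant uniform forecast achieves $\liminf_n R_n/n<0$ a.s.*
2. *If $|\mathcal Y|=2$, then (4) always holds.*
3. *If $|\mathcal Y|\ge3$, then (4) fails for some nonnegative strictly proper score.*
4. *Property (P2) holds in every admissible model if and only if $S$ is bounded.*

## 5 Proofs

We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under the conditional law given $\mathcal F_i$. No unconditional integrability is needed. Asymptotic statements hold almost surely, and auxiliary parameters tend to their limits along countable sets. All our conditions weaken as $\varepsilon$ increases, so we may assume $\varepsilon<1$.

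### 5.1 Proofs of Section 2

*Proof of Lemma 1.* Let $Y_1,\dots,Y_T$ be constants and let $(\mathcal F_n)$ be the natural filtration of $(Y_n)$. If date $n$ carries the pair $(F_n,G_n)$, draw $Y_{n+T}$ from $G_n$ conditionally on $\mathcal F_{n+T-1}$.

The outcome of a play with active date $i$ is $Y_{i+T}$, and $i+T$ is the first date after that play. Hence $(F_n,G_n)$ is $\mathcal F_n$-measurable, and the tower property gives $F^*_{n,T}=G_n$. The idle dates preceding each active date ensure that $W_n\le(1+w(c_0))n$. Finally, $\lceil w\rceil+T\le Lw$. ∎

### 5.2 Proofs of Section 3

We begin with two standard tools.

**Lemma 2.** *Let the events $H_i$ and the variables $X_i$ be $\mathcal F_{i+T}$-measurable.*

1. *Almost surely, $H_i$ occurs infinitely often if and only if $\sum\mathbb P_i(H_i)=\infty$.*
2. *If $0<\beta_i\uparrow\infty$ is adapted and $\sum\mathbb E_i[X_i^2]/\beta_i^2<\infty$ a.s., then $\sum_{i\le n}(X_i-\mathbb E_iX_i)=o(\beta_n)$.*

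*Proof.* Split the indices into residue classes modulo $T$. On each class, the first assertion is Lévy's conditional Borel–Cantelli lemma. On each class, the series $\sum(X_i-\mathbb E_iX_i)/\beta_i$ converges by localization and the $L^2$ martingale convergence theorem. Add the $T$ series and apply Kronecker's lemma. See Hall and Heyde (1980, Chapter 2) for these results. ∎

**Lemma 3.** *Let $u_i\ge1$ be adapted and $B_n=\sum_{i\le n}u_i$. Let $Z_i$ be $\mathcal F_{i+T}$-measurable with $\mathbb P_i(|Z_i|>x)\le u_i\psi(x)$ for all $x>0$, where $\psi$ is nonincreasing and integrable on $(0,\infty)$. Then $\sum_{i\le n}(Z_i-\mathbb E_iZ_i)=o(B_n)$.*

*Proof.* Let $Z_i'$ be $Z_i$ clipped to $[-B_i,B_i]$. Since $\sum u_i\psi(B_i)\le\int\psi$, Lemma 2 gives $Z_i=Z_i'$ eventually. Since $\sum_{i:B_i\ge x}u_i/B_i^2\le2/x$,
$$\sum_i\frac{\mathbb E_i[Z_i'^2]}{B_i^2}\le\sum_i\frac{u_i}{B_i^2}\int_0^{B_i}2x\psi(x)\,\mathrm dx\le4\int_0^\infty\psi .$$
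Thus Lemma 2 applies to $Z_i'$. Finally, $|\mathbb E_i[Z_i-Z_i']|\le u_i\int_{B_i}^\infty\psi=o(u_i)$. ∎

From now on, $u_i=w_i+d_i$ and $B_n=W_n+D_n$.

*Proof of Theorem 1, sufficiency.* Each residue class modulo $T$ forms an admissible model with lead time one, so we may assume $T=1$. Fix $\varepsilon$, take $\nu$ from (C2), and write $|\nu|$ for its mass. Set
$$V_i=w_i+\Delta_i^+,\quad A_n=1+\sum_{i\le n}V_i,\quad N_i=(\Delta_i^--\varepsilon w_i)^+,\quad\gamma_i(y)=1\wedge\frac{V_i}y .$$
The variable $A_{i-1}$ is $\mathcal F_i$-measurable and increases to infinity.

*Step 1: a pathwise bound.* Fix $y\ge1$ and an integer $j\ge0$. Among the indices with $A_{i-1}\in[jy,(j+1)y)$, the $V_i$ other than the last have sum at most $y$. These indices therefore contribute at most $2$ to $\sum\gamma_i(y)$. It follows that
$$\sum_i\gamma_i(y)\Big(1\wedge\frac y{A_{i-1}}\Big)^2\le2\Big(1+\sum_{j\ge1}j^{-2}\Big)<6 .$$
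Let $\Gamma_i$ be the $\nu$-integral of the $i$-th term. Then $\sum\Gamma_i\le6|\nu|$, and taking expectations shows that $\sum\mathbb E_i\Gamma_i<\infty$ a.s.

*Step 2: large negative values.* By (C2), $\mathbb P_i(N_i>A_{i-1})\le\mathbb E_i\Gamma_i$. Hence $N_i\le A_{i-1}$ eventually. For $b\ge1$, put $\eta_b=\nu([b,\infty))$ and
$$X_i=\big((N_i\wedge A_{i-1})-b\big)^+,\qquad Z_i=\int_{[b,\infty)}\gamma_i(y)\,(y\wedge A_{i-1})\,\nu(\mathrm dy).$$
Integrating (C2) over $b<x<A_{i-1}$, first against $\mathrm dx$ and then against $2x\,\mathrm dx$, gives
$$\mathbb E_iX_i\le\mathbb E_iZ_i,\qquad\mathbb E_i[X_i^2]\le A_{i-1}^2\,\mathbb E_i\Gamma_i .$$
Moreover, $Z_i\le\eta_bV_i$, and the Cauchy–Schwarz inequality gives $Z_i^2\le|\nu|A_{i-1}^2\Gamma_i$. Lemma 2 with $\beta_i=A_{i-1}$ therefore applies to both $X_i$ and $Z_i$, and yields $\sum_{i\le n}X_i\le\sum_{i\le n}Z_i+o(A_n)$. Consequently,
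$$\sum_{i\le n}(\Delta_i^--b)^+\le\varepsilon W_n+(\eta_b+o(1))A_n.\tag{5}$$

*Step 3: conclusion.* It suffices to consider large $n$ with $R_n\le0$. Choose $b_0\ge1$ with $\eta_{b_0}<1/2$. The identity $A_n=1+W_n+R_n+\sum_{i\le n}\Delta_i^-$ and (5) give $A_n\le(3+b_0)W_n+A_n/2$. Thus $A_n\le2(3+b_0)W_n$.

Now let $b\ge1$ be arbitrary and take $a$ from (C1). We have
$$\Delta_i\ge\big(\Delta_i^+\wedge a-\Delta_i^-\wedge b\big)-(\Delta_i^--b)^+ .$$
The first term is bounded and has conditional mean at least $-\varepsilon w_i$. By Lemma 2 and (5),
$$R_n\ge-\big(2\varepsilon+2(3+b_0)\eta_b+o(1)\big)W_n .$$
Let $b\to\infty$, then $\varepsilon\to0$, and use (1). ∎

*Proof of Theorem 1, necessity.* We use the value function of a ruin problem, as in the gambling theory of Dubins and Savage (1965). Its increments will provide the measure $\nu$.

A *run* is a strategy that uses finitely many pairs, never waits, and stops after a bounded number of plays, possibly zero. Fix $\varepsilon$. For $j\in\mathbb Z$, let $v(j)$ be the supremum over runs of the probability that
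$$j+\sum_{\text{plays}}(\Delta+\varepsilon w)\le0.\tag{6}$$
The function $v$ is nonincreasing and equals $1$ for $j\le0$. Denote its limit by $v(\infty)$.

*Step 1: if $v(\infty)>0$, there is a counterexample.* Alternate single waits and runs. After a wait at date $n$, set $j=\lceil R_n+\varepsilon n/L\rceil$ and use a run that achieves (6) with probability at least $v(\infty)/2$. If it does so and ends at date $n'$, then $n'-n\le L\sum w$, and hence $R_{n'}+\varepsilon n'/L\le0$. By the conditional Borel–Cantelli lemma, this happens infinitely often. Thus $\liminf R_n/n\le-\varepsilon/L$ a.s.

It remains to derive (C1) and (C2) when $v(\infty)=0$ for every $\varepsilon\in(0,1)$.

*Step 2: proof of (C2).* Play $c$ once, then use a nearly optimal run for the level $\lceil j+\Delta+\varepsilon w\rceil$. Doing so for finitely many levels, and letting this set increase to $\mathbb Z$, gives
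$$v(j)\ge E_c\,v(\lceil j+\Delta+\varepsilon w\rceil).$$
Let $V=w+\Delta^+\ge1$ and $j\ge1$. The new level is at most $j+\lceil V\rceil$, and it is nonpositive when $\Delta^-\ge j+\varepsilon w$. Therefore
$$v(j)\ge E_c\,v(j+\lceil V\rceil)+(1-v(j))\,P_c(\Delta^-\ge j+\varepsilon w).$$
Choose $j_0\ge1$ with $v(j_0)\le1/2$, and put $\mu_l=v(l)-v(l+1)$. For $j\ge j_0$,
$$P_c(\Delta^-\ge j+\varepsilon w)\le2\sum_{l\ge j}\mu_l\,P_c(V>l-j).\tag{7}$$

Let $x\ge2j_0$ and $J=\lfloor x/2\rfloor$, so that $2J\le x\le4J$. We average (7) over $J\le j<2J$. For $l\ge J$, the proportion of these $j$ with $0\le l-j<V$ is at most $1\wedge(8V/l)$. Indeed, if $l\le4J$, the proportion is at most $\lceil V\rceil/J\le8V/l$. If $l>4J$, it vanishes unless $V>l/2$. We obtain
$$P_c(\Delta^->x+\varepsilon w)\le64\sum_{l\ge J}\mu_l\,E_c\Big[1\wedge\frac V{4l}\Big].$$
Since $4l\ge x$ in this sum, (C2) holds with the finite measure
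$$\nu=64\sum_{l\ge1}\mu_l\,\delta_{4l}+2j_0\,\delta_{2j_0}.$$
The last atom covers $1\le x<2j_0$, because $V\ge1$.

*Step 3: proof of (C1).* Suppose that (C1) fails for the parameters $3\varepsilon$ and $b$. For every $a$, there is then a pair $c$ for which $X=\Delta^+\wedge a-\Delta^-\wedge b$ has mean less than $-3\varepsilon w$. This forces $3\varepsilon w<b$ and $E_c[\Delta^+\wedge a]\le b$, so $P_c(\Delta>a)\le b/a$.

Play $c$ exactly $N$ times. Markov's inequality for the nonnegative variable $\sum(X+b)$ gives
$$\mathbb P\Big(\sum X>-2N\varepsilon w\Big)\le\frac{b-3\varepsilon w}{b-2\varepsilon w}\le1-\frac\varepsilon b .$$
Also, $\Delta\le X$ whenever $\Delta\le a$. Hence $\sum(\Delta+\varepsilon w)\le-N\varepsilon$ with probability at least $\varepsilon/b-Nb/a$. Letting $a\to\infty$ yields $v(\lfloor N\varepsilon\rfloor)\ge\varepsilon/b$ for all $N$, a contradiction. ∎

The next lemma supplies counterexamples for Theorems 2 and 3. Let $\xi$ denote either $\Delta$ or $\Delta-d$, and define $\xi_n$ accordingly. For $\varepsilon\in(0,1)$, $K\ge1$ and $j\ge0$, set
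$$r_j(K)=\sup\Big\{\frac{P_c(|\xi|>\varepsilon2^{j-1})}{w+Kd}:\ c\in\mathcal C,\ w+Kd\le2^j\Big\}.$$

**Lemma 4.**

1. *If $\psi(x)=\sup_cP_c\big(|\xi|>x+\varepsilon(w+Kd)\big)/(w+d)$ is not integrable on $(0,\infty)$, then $\sum_j2^jr_j(K)=\infty$.*
2. *If $\sum_j2^jr_j(K_j)=\infty$ for some $K_j\ge1$, there is an admissible model with $D_n=O(n)$ and $\limsup|\xi_n|/n>0$ a.s. If $K_j\to\infty$, this model has $D_n=o(n)$.*

*Proof.* 1. Since $\psi\le1$ is nonincreasing, $\sum_k2^k\psi(2^k)=\infty$. Given $c$ and $k\ge0$, let $j$ be the least integer with $j\ge k$ and $2^j\ge w+Kd$. Then $2^k+\varepsilon(w+Kd)\ge\varepsilon2^{j-1}$. Hence $\psi(2^k)\le K\sum_{j\ge k}r_j(K)$, and
$$\sum_k2^k\psi(2^k)\le2K\sum_j2^jr_j(K).$$

2. Whenever $r_j(K_j)>0$, choose a pair attaining at least half of this supremum. Play it $\lfloor2^j/(w+K_jd)\rfloor$ times within the dates $[L2^j,L2^{j+1})$, and wait at all remaining dates. This block adds at most $2^j/K_j$ to $D_n$, which gives the claims on $D_n$. The $\xi_n$ are independent, and
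$$\sum_n\mathbb P\Big(|\xi_n|>\frac{\varepsilon n}{4L}\Big)\ge\sum_j2^{j-2}r_j(K_j)=\infty .$$
The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 2, sufficiency.* For $\delta>0$, let $K_\delta$ and $\psi_\delta$ be the constant and the integrand in (C3) with $\varepsilon=\delta$. Put
$$Z_i^\delta=\operatorname{sgn}(\Delta_i)\,(|\Delta_i|-\delta w_i-K_\delta d_i)^+ ,$$
so that $|\Delta_i-Z_i^\delta|\le\delta w_i+K_\delta d_i$. For any adapted $e_i\in\{0,1\}$, Lemma 3 applied to $e_iZ_i^\delta$ gives
$$\Big|\sum_{i\le n}e_i(\Delta_i-d_i)\Big|\le2\delta W_n+2K_\delta\sum_{i\le n}e_id_i+o(B_n).\tag{8}$$
Taking $e_i=1$ and then $\delta\to0$ shows that $R_n=o(n)$ on $\{D_n=o(n)\}$. For the reverse inclusion, let $\Omega_0=\{R_n=o(n)\}$.

*Step 1: $d_n=o(B_n)$ on $\Omega_0$.* Fix $\varepsilon$, take $m=m(\varepsilon)$ from (C4), and write $\pi_k=\pi_k(\varepsilon,m)$. If $d_n\ge\varepsilon B_n$, then $d_n\ge\varepsilon w_n$ and $d_n\ge\varepsilon n$. As $\pi_k\to0$, this implies $\mathbb P_n(\Delta_n>d_n/m)\ge1/2$ for large $n$. If there are infinitely many such $n$, Lemma 2 gives $\Delta_n>\varepsilon n/m$ infinitely often. This is impossible on $\Omega_0$.

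*Step 2: undetected divergence is negligible.* Fix $\theta\in(0,1)$ and let $q_k=\max(\pi_k,2^{-k})/\theta$, so that $\sum q_k^m<\infty$. Take any $k_0$ such that $q_k\le1/2$ for $k\ge k_0$, and set
$$I_i=\mathbb 1\{d_i\ge\varepsilon w_i,\ d_i\ge2^{k_0},\ \Delta_i\le d_i/m\}.$$
We claim that
$$\limsup_n\frac1{B_n}\sum_{i\le n}d_iI_i\le4\theta\quad\text{on }\Omega_0.\tag{9}$$

Choose an integer $l$ with $\theta2^{l-1}\ge mT$. For $j\ge k_0+l$, define
$$\lambda_j=\min_{k_0\le k\le j-l}\frac{\log(1/q_k)}{2^{k+1}},\qquad X_{ij}=d_iI_i\,\mathbb 1\{B_i\le2^j,\ d_i\le2^{j-l}\}.$$
When $2^k\le d_i<2^{k+1}$ with $k_0\le k\le j-l$, we have $e^{\lambda_jd_i}\le1/q_k$, and so
$$\mathbb E_ie^{\lambda_jX_{ij}}\le1+\theta q_k\lambda_jd_ie^{\lambda_jd_i}\le e^{\theta\lambda_jd_i}.$$
In all cases, therefore,
$$\mathbb E_i\exp\big(\lambda_j(X_{ij}-\theta d_i\mathbb 1\{B_i\le2^j\})\big)\le1 .$$
Along each residue class modulo $T$, the product of these exponentials has expectation at most one. Only indices $i\le2^j$ contribute, and $\sum_id_i\mathbb 1\{B_i\le2^j\}\le2^j$. Markov's inequality and a union bound over the classes give
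$$\mathbb P\Big(\sum_iX_{ij}>2\theta2^j\Big)\le Te^{-\theta\lambda_j2^j/T}\le T\sum_{k=k_0}^{j-l}q_k^{\,m2^{j-l-k}}.$$
The sum of these bounds over $j$ is at most $2T\sum_kq_k^m<\infty$. Hence $\sum_iX_{ij}\le2\theta2^j$ for large $j$. On $\Omega_0$, Step 1 shows that $B_i\le2^j$ implies $d_i\le2^{j-l}$ once $j$ is large. Choosing $j$ with $2^{j-1}<B_n\le2^j$ proves (9).

*Step 3: a lower bound for the scores.* We show that, for adapted indicators $e_i\le\mathbb 1\{d_i\ge\varepsilon w_i\}$,
$$\sum_{i\le n}e_i\Delta_i\ge\frac1{m(\varepsilon)}\sum_{i\le n}e_id_i-o(B_n)\quad\text{on }\Omega_0.\tag{10}$$
Let $M=2^{k_0}$. On the indices with $e_i=1$ and $d_i<M$, the variables $\Delta_i-Z_i^1$ are uniformly bounded. By Lemmas 2 and 3, the sum of $\Delta_i-d_i$ over these indices is $o(B_n)$.

On the indices with $e_i=1$ and $d_i\ge M$, we have $|\Delta_i|\le(\varepsilon^{-1}+K_1+1)d_i+(|Z_i^1|-M)^+$. Thus
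$$\Delta_i-d_i/m\ge-(\varepsilon^{-1}+K_1+2)\,d_iI_i-(|Z_i^1|-M)^+ .$$
Lemma 3 gives $\sum_{i\le n}(|Z_i^1|-M)^+\le\big(\int_M^\infty\psi_1+o(1)\big)B_n$. Combine this with (9), and let $k_0\to\infty$ and then $\theta\to0$ to obtain (10).

*Step 4: conclusion.* Let $0<\varepsilon'<\varepsilon$ and $\delta>0$. Split the indices according to whether $d_i/w_i$ lies in $[\varepsilon,\infty)$, $[\varepsilon',\varepsilon)$ or $[0,\varepsilon')$. Apply (10) to the first group, (10) with $\varepsilon'$ to the second, and (8) to the third. On $\Omega_0$,
$$R_n\ge\frac{D_n-\varepsilon W_n}{m(\varepsilon)}-2(\delta+K_\delta\varepsilon')W_n-o(W_n+D_n).$$
Since $R_n=o(W_n)$ there,
$$\limsup_n D_n/W_n\le\varepsilon+2m(\varepsilon)(\delta+K_\delta\varepsilon').$$
Let $\varepsilon'$, $\delta$ and $\varepsilon$ tend to zero in this order. By (1), $D_n=o(n)$ on $\Omega_0$. ∎

*Proof of Theorem 2, necessity.* Suppose that (C3) fails for some $\varepsilon<1$. Lemma 4 with $\xi=\Delta$ gives $\sum_j2^jr_j(K)=\infty$ for every $K\ge1$. We can therefore let $K_j\to\infty$ so slowly that $\sum_j2^jr_j(K_j)=\infty$. The resulting model has $D_n=o(n)$ and $\limsup|\Delta_n|/n>0$, which proves assertion 1.

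Now suppose that (C3) holds and that (C4) fails for some $\varepsilon$. Put $\kappa=1+K_1+1/\varepsilon$. For a pair with $d\ge\varepsilon w$ and $2^k\le d<2^{k+1}$, condition (C3) gives
$$P_c(|\Delta|>\kappa d)\le s_k:=\kappa2^{k+1}\psi_1(2^k),\qquad d\le E_c\Delta^+\le\kappa d\,P_c(\Delta\ge0)+\kappa d\int_d^\infty\psi_1 .$$
Here $\sum s_k<\infty$, and $P_c(\Delta\ge0)\ge q:=1/(2\kappa)$ for all $k$ beyond some $k_0$.

Choose $k_0<k_1<k_2<\cdots$ such that, for every $m\ge1$,
$$m\sum_{k\ge k_m}s_k\le2^{-m},\qquad\sum_{k_m\le k<k_{m+1}}\big(q\,\pi_k(\varepsilon,m)\big)^m\ge1 .$$
Set $m_k=m$ for $k_m\le k<k_{m+1}$. Let $t_k=L'm_k2^k$ with $L'=\lceil2L/\varepsilon\rceil$, so that $t_{k+1}\ge2t_k$.

For each $k\ge k_1$ with $\pi_k(\varepsilon,m_k)>0$, choose a pair in the set defining this supremum with $P_c(\Delta\le d/m_k)\ge q\,\pi_k(\varepsilon,m_k)$. Attempt $k$ starts at date $t_k$ and plays this pair repeatedly. Let $\sigma$ be the sum of the previous score differences within the attempt. Call a play *good* if
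$$\sigma\ge0\text{ and }\Delta\le d/m_k,\qquad\text{or}\qquad\sigma<0\text{ and }\Delta\ge0 .$$
The attempt stops after the first play that is not good, or after $m_k$ plays. It fits within $[t_k,2t_k)$, and we wait at all other dates.

Given the past, attempt $k$ consists of $m_k$ good plays with probability at least $(q\,\pi_k(\varepsilon,m_k))^{m_k}$. This therefore happens infinitely often, and each time $D_{2t_k}\ge m_k2^k=t_k/L'$. Thus $D_n/n\not\to0$.

On the other hand, $\sum m_ks_k<\infty$, so all plays in all sufficiently late attempts satisfy $|\Delta|\le\kappa d$. In such an attempt, induction shows that $\sigma\in[-\kappa d,\kappa d+hd/m_k]$ after $h$ good plays. Allowing for the final play, $|\sigma|\le(2\kappa+1)2^{k+1}$ throughout. Summing over attempts gives $R_n=O(2^k)$ for $t_k\le n<t_{k+1}$. Hence $R_n/n=O(1/m_k)\to0$, which proves assertion 2. ∎

*Proof of Theorem 3.* Assume (2). Let $\xi_i=\Delta_i-d_i$ and $Z_i=\operatorname{sgn}(\xi_i)(|\xi_i|-\varepsilon u_i)^+$. Then $|\xi_i-Z_i|\le\varepsilon u_i$ and $|\mathbb E_iZ_i|\le\varepsilon u_i$. Lemma 3 gives $|R_n-D_n|\le(2\varepsilon+o(1))B_n$ for every $\varepsilon$, and (P3) follows from (1).

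If (2) fails, apply Lemma 4 with $\xi=\Delta-d$ and $K=K_j=1$. The resulting model has $D_n=O(n)$ and $\limsup|\Delta_n-d_n|/n>0$, so (P3) fails. ∎

### 5.3 Proofs of Section 4

When $w=1$, condition (C2) with $\varepsilon=1$ implies
$$P_c(\Delta^->x+1)\le(1+E_c\Delta^+)\,\chi(x),\qquad\chi(x)=\int_{[x,\infty)}\frac{\nu(\mathrm dy)}y,\quad x\ge1.\tag{11}$$
Note that $\int_b^\infty\chi\le\nu([b,\infty))$ for $b\ge1$.

*Proof of Theorem 4.* By Schoenberg (1938), there is a map $\phi$ from $\mathbb R^p$ into a separable Hilbert space with $\|\phi(x)-\phi(y)\|=\|x-y\|^{\alpha/2}$. Put $\mu_F=\int\phi\,\mathrm dF$. Expanding the squares gives the usual kernel representation (see Sejdinovic et al., 2013):
$$S(F,y)=\|\mu_F-\phi(y)\|^2,\quad d=\|\mu_F-\mu_G\|^2,\quad\Delta=d-2\langle\mu_F-\mu_G,\phi(Y)-\mu_G\rangle .$$
Let $s_G(y)=\|\phi(y)-\mu_G\|$ and $\tau(t)=\sup_{G\in\mathcal G}G(s_G>t)$.

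Condition (3) is equivalent to $\int_0^\infty\tau<\infty$. Indeed, its integrand is at most $2\tau(t/2)$. Conversely, if the integral in (3) is less than a finite $M$, Jensen's inequality gives $\int s_G\,\mathrm dG\le M$. Then $G(s_G\le2M)\ge1/2$, so the integrand is at least $\tau(t+2M)/2$.

*Sufficiency.* We have $|\Delta-d|\le2\sqrt d\,s_G(Y)$. Separating the cases $d<1$ and $4^j\le d<4^{j+1}$ gives
$$\sup_c\frac{P_c(|\Delta-d|>x)}{1+d}\le\tau(x/2)+\sum_{j\ge0}4^{-j}\tau(x/2^{j+2}).$$
The right-hand side has integral $10\int\tau$. Theorem 3 yields (P3), and hence (P1) and (P2).

*Necessity.* If any of the three properties holds in every admissible model, then (C2) or (C3) holds. We first show that
$$\psi(x)=\sup\{P_c(\Delta^->x):c\in\mathcal C,\ d\le1\}$$
is integrable. This is immediate under (C3). Under (C2), choose $b\ge1$ with $\nu([b,\infty))\le1/2$. For $d\le1$, (11) gives
$$E_c\Delta^+=d+E_c\Delta^-\le b+2+\tfrac12(1+E_c\Delta^+).$$
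Thus $E_c\Delta^+\le2b+5$, and a second use of (11) proves the claim.

Fix $G\in\mathcal G$ and $t\ge1$. In the metric $\|x-y\|^{\alpha/2}$, the shell $\{t<s_G\le2t\}$ has diameter at most $4t$. By comparison of volumes, it is covered by at most $N=N(p,\alpha)$ balls of radius $t/2$ with centres in the shell.

For such a centre $z$, let $F=(1-\lambda)G+\lambda\delta_z$ with $\lambda=1/s_G(z)$. Then $\mu_F-\mu_G$ is the unit vector in the direction of $\phi(z)-\mu_G$, so $d=1$. If $Y$ lies in the ball around $z$, then
$$\Delta\le1-2\big(s_G(z)-t/2\big)<1-t .$$
Hence $G(t<s_G\le2t)\le N\psi(t-1)$. Summing over shells gives $\tau(t)\le N\sum_{j\ge0}\psi(2^jt-1)$, and so $\int_1^\infty\tau\le2N\int_0^\infty\psi<\infty$. ∎

*Proof of Corollary 1.* Take $\mathcal C=\mathcal P_\alpha^2$ and $w=1+\big(\iint\|y-y'\|^q\,G(\mathrm dy)G(\mathrm dy')\big)^s$. Put $r=2q/\alpha>1$, $u=w+d$ and $g=(r/2+1/s-1)^+$. Since $1/s<r/2$, we have $g<r-1$. Jensen's inequality gives $\int s_G^r\,\mathrm dG\le u^{1/s}$. By Markov's inequality,
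$$\frac{P_c(|\Delta-d|>x+\varepsilon u)}u\le\frac{2^ru^{g}}{(x+\varepsilon u)^r}\le2^r\varepsilon^{-g}(x+\varepsilon)^{g-r}.$$
This bound is integrable, so Theorem 3 applies. ∎

*Proof of Theorem 5.* After adding a constant, we may assume $S\ge0$. Let $U$ be the uniform law, $M=1+\max_yS(U,y)$, and $\tau$ the integrand in (4). By propriety, $\overline S(G,G)\le M$ for all $G$.

*Assertion 1.* We first show that (C1) always holds. Otherwise there are $\varepsilon,b>0$ and pairs $(F^a,G^a)$, $a\in\mathbb N$, with $E[\Delta^+\wedge a]<E[\Delta^-\wedge b]-\varepsilon$. Along a subsequence, $G^a$ converges to a law $G$, while $S(F^a,\cdot)\to f$ and $S(G^a,\cdot)\to g$ in $[0,\infty]^{\mathcal Y}$.

The function $g$ is finite on the support of $G$, because $\overline S(G^a,G^a)\le M$. Outcomes outside this support contribute $o(1)$ to $E[\Delta^-\wedge b]$. Passing to the limit gives $\int f\,\mathrm dG\le\int g\,\mathrm dG-\varepsilon$. However, for each fixed $a'$,
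$$\int g\,\mathrm dG\le\liminf_a\overline S(G^a,G^a)\le\lim_a\overline S(F^{a'},G^a)=\int S(F^{a'},y)\,G(\mathrm dy).$$
Letting $a'\to\infty$ along the subsequence gives a contradiction.

If (4) holds, then $\Delta^-\le S(G,Y)$ shows that (C2) holds with the finite measure $\nu=\sum_{j\ge0}2^{j+1}\tau(2^j)\delta_{2^{j+1}}$. Theorem 1 gives (P1).

For the pairs $(U,G)$, we have $\Delta^+\le M$ and $\Delta^-\ge S(G,Y)-M$. By (11), condition (C2) on $\{U\}\times\mathcal L$ implies (4). If (4) fails, Theorem 1 applied to this smaller class gives the stated counterexample.

*Assertion 2.* Let $\mathcal Y=\{1,2\}$, and let $s_y(t)$ be the score at $y$ of the forecast giving probability $t$ to outcome 1. For $t<t'$, propriety gives
$$\frac t{1-t}\big(s_1(t)-s_1(t')\big)\le s_2(t')-s_2(t)\le\frac{t'}{1-t'}\big(s_1(t)-s_1(t')\big).$$
Hence $s_1$ is nonincreasing and $s_2$ is nondecreasing.

The function $h(t)=ts_1(t)+(1-t)s_2(t)$ is concave, takes values in $[0,M]$, and has supergradient $s_1-s_2$. Since $s_2\le2M$ on $(0,1/2]$, for $t<1/2$ we have
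$$\int_t^{1/2}s_1\le h(1/2)-h(t)+M\le2M .$$
Thus $s_1$ is integrable on $(0,1)$, and so is $s_2$ by symmetry. Monotonicity gives $\tau(x)\le\mathrm{Leb}\{s_1>x\}+\mathrm{Leb}\{s_2>x\}$, which proves (4).

*Assertion 3.* Label the outcomes $1,2,\dots$, write $f_y=F(\{y\})$ and $g_y=G(\{y\})$, and let $M_j=3\exp(4^j)$. If $M_j\sqrt{f_1f_2}>1$, set $S_j(F,\cdot)=1$. Otherwise set
$$S_j(F,1)=\frac{M_j}2\sqrt{\frac{f_2}{f_1}},\qquad S_j(F,2)=\frac{M_j}2\sqrt{\frac{f_1}{f_2}},\qquad S_j(F,y)=0\quad(y\ge3).$$
The inequality of arithmetic and geometric means gives
$$\overline S_j(F,G)\ge1\wedge M_j\sqrt{g_1g_2}=\overline S_j(G,G),$$
so $S_j$ is proper. For fixed $F$, we have $S_j(F,\cdot)=1$ for all large $j$. Therefore
$$S(F,y)=\sum_z\big(f_z-\mathbb 1\{z=y\}\big)^2+\sum_{j\ge1}2^{-j}S_j(F,y)$$
is finite, nonnegative and strictly proper.

For $x\in[2^{-j},2^{-j}M_j/3]$, put $t=2^{-j}/(3x)\in[1/M_j,1/3]$. Since there is a third outcome, some $G\in\mathcal L$ has $g_1=t$ and $g_2=1/(M_j^2t)\le1/3$. For this law, $S(G,1)\ge2^{-j}/(2t)>x$, so $\tau(x)\ge2^{-j}/(3x)$. It follows that
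$$\int_0^\infty\tau\ge\frac{2^{-j}}3\log\frac{M_j}3=\frac{2^j}3\quad\text{for every }j .$$

*Assertion 4.* If $S$ is bounded, then (2) holds. Otherwise, choose $F$ and $y$ with $\Lambda=S(F,y)>2M$ arbitrarily large. Let $G=(1-t)F+t\delta_y$ with $t=2M/\Lambda$. Then $d\le\overline S(F,G)\le3M$ and $S(G,y)\le M/t=\Lambda/2$. Hence $P_c(\Delta\ge\Lambda/2)\ge2M/\Lambda$.

For fixed $\varepsilon$ and $K$, the integrand in (C3) at $x=\Lambda/4$ is therefore at least $2M/((1+3M)\Lambda)$ once $\Lambda$ is large. A nonincreasing integrable function is $o(1/x)$, so (C3) fails. Theorem 2 completes the proof. ∎

## References

Algoet, P. H. (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40:609–633.

Dawid, A. P. (1984). Statistical theory: The prequential approach. *Journal of the Royal Statistical Society, Series A*, 147(2):278–292.

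Dawid, A. P. and Vovk, V. G. (2009). Jeffreys's law for general games of prediction: in search of a theory. arXiv:0912.4365.

Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185:371–381.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Holzmann, H. and Eulert, M. (2014). The role of the information set for forecasting – with applications to risk management. *The Annals of Applied Statistics*, 8(1):595–621.

Hryniv, O., MacPhee, I. M., Menshikov, M. V. and Wade, A. R. (2012). Non-homogeneous random walks with non-integrable increments and heavy-tailed random walks on strips. *Electronic Journal of Probability*, 17. arXiv:1109.6453.

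Lai, T. L., Gross, S. T. and Shen, D. B. (2011). Evaluating probability forecasts. *The Annals of Statistics*, 39(5):2356–2382.

Modeste, T., Dombry, C. and Fougères, A.-L. Modeling and scoring dynamic probabilistic forecasts. Preprint.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44(3):522–536.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *The Annals of Statistics*, 41(5):2263–2291.

Skouras, K. and Dawid, A. P. (1998). On efficient point prediction systems. *Journal of the Royal Statistical Society, Series B*, 60:765–780.

van Handel, R. (2014). Ergodicity, decisions, and partial information. In *Séminaire de Probabilités XLVI*. Springer. arXiv:1208.3213.

Zhang, L.-X. (2021). The sufficient and necessary conditions of the strong law of large numbers under the sub-linear expectations. arXiv:2104.08471.
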